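# A Constant-Factor Approximation Algorithm for the Monotonic Multiple Depot Heterogeneous Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multiple Depot Heterogeneous Asymmetric Traveling Salesman Problem (MDHATSP), every vehicle has its own depot and its own directed travel costs, and the vehicles must visit a set of targets using closed tours of minimum total cost. We give a deterministic constant-factor approximation algorithm when each vehicle's costs satisfy the triangle inequality and the fleet is monotonic, meaning that the cost of every arc between two targets is nondecreasing in the vehicle index. The factor does not depend on the number of vehicles or on how much their costs differ. It also bounds the integrality gap of the natural LP relaxation. Constant factors were previously known for monotonic symmetric costs and for identical vehicles. For a fleet that splits into $k$ monotonic subfleets we obtain an $O(k)$-approximation, and the linear dependence on $k$ is necessary unless P = NP.

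**2012 ACM Subject Classification** Theory of computation → Routing and network design problems

**Keywords and phrases** Approximation Algorithm, Asymmetric Traveling Salesman Problem, Heterogeneous Vehicles, LP Rounding

## 1 Introduction

Travel costs of unmanned vehicles often depend on both the vehicle and the direction of travel. A fixed-wing aircraft cannot reverse, and flying with the wind is cheaper than flying against it. We study the problem of dividing a set of targets among such vehicles and routing each one from its depot and back, so that the total cost is minimum. This is the Multiple Depot Heterogeneous Asymmetric Traveling Salesman Problem (MDHATSP). Primal-dual heuristics have been proposed for it and for its min-max variant [1, 13].

Heterogeneity and asymmetry have so far been handled separately. For symmetric costs that increase with the vehicle index, Rathinam, Ravi, Bae and Sundar [14] gave a 2-approximation, extending a result for two vehicles [2]. Their algorithm doubles the edges of a forest, which gives no guarantee for asymmetric costs. For a single vehicle with asymmetric costs (ATSP), the first constant factor is due to Svensson, Tarnawski and Végh [15]; improvements include [16, 17]. For identical vehicles at multiple depots, Friggstad [9] obtained a logarithmic factor, which Christalla and Traub [5] recently reduced to a constant.

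When both features are present, the best guarantees we know of come from generic methods that ignore any relation between the vehicles. For $n$ vehicles, threshold rounding in the manner of [18] gives a factor of $O(n)$. For a target set $T$, greedy set covering gives $O(\log^2|T|)$ using [12, 15], or $O(\log |T|)$ using the recent constant-factor algorithm for directed orienteering [6].

**Monotonic MDHATSP.** Let $d_1,\dots,d_n$ be the depots, let $V_i=T\cup\{d_i\}$, and let $E_i$ be the set of all arcs between distinct vertices of $V_i$. Vehicle $i$ has rational costs $c^i\ge 0$ on $E_i$ that satisfy the directed triangle inequality. The fleet is *monotonic* if
$$c^i_e\le c^j_e\qquad\text{for all } i<j \text{ and every arc } e \text{ between two targets.}$$
No relation is assumed between the depot arcs of different vehicles. A *tour* of vehicle $i$ is a directed cycle through $d_i$, and a vehicle may also stay at its depot at no cost. We seek at most one tour per vehicle so that every target is visited exactly once and the total cost is minimum.

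This model includes:

- vehicles with different speeds on a common directed road network;
- Dubins vehicles with different turning radii, when headings are prescribed and the cost is path length;
- fixed charges for using a vehicle, which can be added to the arcs leaving its depot.

**Contributions.** We give a deterministic constant-factor approximation algorithm for the monotonic MDHATSP with any number of vehicles (Theorem 6). The constant is large, about $1.5\cdot 10^6$, and we have not optimized it. It does not improve the ratios of [5, 14] in their special cases. The proof has three steps.

1. We convert the LP solution into a fractional cover of the targets by tours (Lemma 3).
2. We assign targets to the vehicles in index order. The current vehicle samples some of its fractional tours and also takes the targets that it covers heavily. It then *takes over* every fractional tour of a later vehicle that meets a newly assigned target, and repeats. This produces one fractional ATSP solution per vehicle (Theorem 5).
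3. Targets that a vehicle leaves behind lose coverage, so the remaining tours must be scaled up. This loss could compound over the $n$ vehicles. We show that the chance of a takeover always pays for it (Lemma 7).

Steps 2 and 3 are the main new ideas. They also give an $O(k)$-approximation for $k$ monotonic subfleets, which is tight up to a constant unless P = NP (Theorem 8). Sampling from an LP solution before connecting the remaining vertices appears in symmetric routing [3]. Letting the fastest vehicle absorb overlapping integral routes appears in the analysis of [7].

Step 1 needs a single tour with a good ratio of cost to prize. A constant-factor approximation for that subproblem follows from [6], and we do not claim it as new. Our integrality gap bound needs an LP-relative version, which we prove in Section 5 without using [6].

## 2 LP Relaxation for MDHATSP and Fractional Tour Covers

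Let $\delta^-(S)$ and $\delta^+(S)$ denote the arcs entering and leaving a vertex set $S$. A *circulation* is a nonnegative arc vector with equal inflow and outflow at every vertex. Given a digraph with root $r$, call $(x,y)$ *admissible* if $x$ is a circulation, $y\ge0$, and
$$x(\delta^-(S))\ge y_v\qquad\text{whenever } v\in S \text{ and } r\notin S. \tag{1}$$

With $y^i_v$ indicating that vehicle $i$ visits $v$, the relaxation is
$$Cost_{lp}=\min\Big\{\sum_{i=1}^n c^i(x^i)\ :\ (x^i,y^i)\text{ is admissible in }(V_i,E_i)\text{ with root }d_i,\quad \sum_{i=1}^n y^i_v\ge1\ \ \forall v\in T\Big\}. \tag{2}$$
It can be solved in polynomial time by minimum cut separation.

We use two known results.

- **ATSP rounding [15, 16].** There is a constant $\alpha\ge1$ and a deterministic polynomial-time ATSP algorithm whose tour costs at most $\alpha$ times the Held–Karp value. This value is the minimum cost of a circulation with $x(\delta^-(S))\ge1$ for all nonempty proper subsets $S$. By [16] we may take $\alpha=23$.
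- **Splitting off [8, 11].** In an Eulerian multidigraph, the arcs entering and leaving any vertex can be paired, and each pair replaced by one arc, without changing the local arc-connectivities between the other vertices.

A circulation $x$ *connects* a vertex set $Q$ if $x(\delta^-(S))\ge1$ for every $S$ that contains some but not all vertices of $Q$.

▶ **Proposition 1.** *Let a rational circulation $x$ connect $Q$.*

*(a) $x$ is a nonnegative combination of closed walks that avoid $Q$ and of $Q$-walks, which have both ends in $Q$ and no inner vertex in $Q$. Moreover, for every $S$ containing some but not all of $Q$, the $Q$-walks that start outside $S$ and end in $S$ have total coefficient at least 1.*

*(b) For any costs $c\ge0$, a closed walk through all of $Q$ with cost at most $\alpha\, c(x)$ can be found in polynomial time.*

**Proof.** For (a), scale $x$ to be integral and split off all vertices outside $Q$, setting aside any loops at those vertices. By (a), the shortest-path metric on $Q$ has Held–Karp value at most $c(x)$, which gives (b). ◀

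For vertex prizes $\pi$ and a walk $W$, let $\pi(W)$ be the total prize of the distinct vertices on $W$. The next lemma is proved in Section 5.

▶ **Lemma 2.** *Let $\beta=132\alpha+20$. Consider a digraph with root $r$, costs $c\ge0$, prizes $\pi\ge0$ on the non-root vertices, and an admissible pair $(x,y)$ with $\pi\cdot y>0$. In polynomial time one can find a closed walk $W$ through $r$ with $\pi(W)>0$ and*
$$\frac{c(W)}{\pi(W)}\le\beta\,\frac{c(x)}{\pi\cdot y}.$$

For a tour $I$, write $c(I)$ for its cost to the vehicle it belongs to. A *fractional tour cover* is a family of tours with weights $w_I>0$ such that $\sum_{I\ni v}w_I\ge1$ for every target $v$. Its cost is $\sum_I w_Ic(I)$. The dual of finding a cheapest cover is
$$\max\{\pi(T)\ :\ \pi\ge0,\ \ \pi(I)\le c(I)\text{ for every tour }I\}. \tag{3}$$

▶ **Lemma 3.** *For any fleet, monotonic or not, a fractional tour cover of cost at most $(\beta+1)Cost_{lp}$ can be found in polynomial time.*

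**Proof.** Fix an optimal solution of (2). If $Cost_{lp}=0$, every target has a round trip of cost zero from some depot, and these trips form the cover.

Otherwise we use the ellipsoid method with approximate separation, as in [4]. Apply it to the constraints of (3) together with $\pi(T)\ge(\beta+1)Cost_{lp}$. Any $\pi\ge0$ that satisfies this last inequality has
$$\sum_i\pi\cdot y^i\ \ge\ \pi(T)\ >\ \beta\sum_ic^i(x^i).$$
So $\pi\cdot y^i>\beta c^i(x^i)$ for some $i$. Lemma 2 and shortcutting then give a tour $I$ of vehicle $i$ with $c(I)<\pi(I)$.

Thus every query point is cut off. The method ends with polynomially many tours whose constraints already make the system infeasible. Restricted to these tours, (3) has value less than $(\beta+1)Cost_{lp}$. By LP duality, so does the cheapest cover that uses only these tours. ◀

## 3 Rounding Algorithm

The input is a monotonic fleet and a fractional tour cover with $m$ tours and smallest weight $w_{\min}$. For each vehicle $i$, the algorithm maintains a set $T_i$ of assigned targets and a circulation $X^i$ on $(V_i,E_i)$. Each tour is **waiting**, **active** or **discarded**. The active tours are those available to the current vehicle.

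Let $I$ be a tour of a vehicle $j\ge i$. If $j=i$, put $I^i=I$. If $j>i$, let $I^i$ be the cycle obtained from $I$ by skipping $d_j$; it has no arcs if $I$ has only one target. The triangle inequality for $c^j$ and monotonicity give
$$c^i(I^i)\le c(I). \tag{4}$$

**Initialization.** All tours are waiting, every $T_i$ is empty, and every $X^i$ is zero.

**Main loop.** There is one phase for each vehicle $i=1,\dots,n$, in this order. At the start of phase $i$, the waiting tours of vehicle $i$ become active. The following iteration is then repeated as long as some tour is active.

1. For each unassigned target $v$, let $a_v$ be the total weight of the active tours containing $v$. For each waiting tour $J$, let $\eta_J$ be the maximum of $a_v$ over the targets of $J$.
2. *Select* each active tour $I$ independently with probability $\min\{1,3w_I\}$. Add to $T_i$ every unassigned target $v$ that lies on a selected tour or has $a_v\ge1/2$.
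3. For each active tour $I$, add $2w_I$ units of flow along $I^i$ to $X^i$, and one more unit if $I$ was selected. Discard all active tours.
4. If a waiting tour $J$ contains a target assigned in Step 2, it is *taken over*: it becomes active and its weight is doubled. Otherwise it keeps waiting and its weight is divided by $1-\eta_J$.
5. Round every weight up to a multiple of $w_{\min}/(25m)$.

**Remarks.**

1. A tour with $\eta_J\ge1/2$ is always taken over. Hence Step 4 multiplies each weight by a factor between 1 and 2.
2. Each iteration discards a tour, so there are at most $m$ iterations in total. Step 5 therefore keeps all weights of polynomial bit length. Since weights never decrease, it multiplies each by at most $1+1/(25m)$.
3. Section 4 replaces the random selection by a deterministic one. The rest of this section holds for every possible selection.

**Observations on the Main Loop.**

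▶ **Lemma 4.** *Before and after each iteration of phase $i$:*

*(a) every waiting tour belongs to a vehicle $j>i$ and has only unassigned targets;*

*(b) every active tour belongs to vehicle $i$, or belongs to a vehicle $j>i$ and contains a target of $T_i$;*

*(c) every unassigned target lies on waiting and active tours of total weight at least 1.*

**Proof.** Parts (a) and (b) follow from the rule for starting a phase and from Step 4.

Part (c) holds initially and is not affected by starting a phase. Suppose $v$ is still unassigned after an iteration, so $a_v<1/2$. Before the iteration, the waiting tours through $v$ had total weight at least $1-a_v$. Step 4 multiplies the weight of each such tour $J$ by $2$ or by $1/(1-\eta_J)$. Both factors are at least $1/(1-a_v)$, and Step 5 does not decrease weights. ◀

### 3.1 Constructing the Tours

After the last phase, apply Proposition 1(b) to each $X^i$ with $Q=T_i\cup\{d_i\}$. Shortcut the resulting walk to a tour on exactly these vertices. Vehicles with $T_i=\emptyset$ stay at their depots. The next theorem shows that this step is valid.

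### 3.2 Feasibility

▶ **Theorem 5.** *At termination, the sets $T_1,\dots,T_n$ partition $T$, and $X^i$ connects $T_i\cup\{d_i\}$ for every $i$.*

**Proof.** After phase $n$ all tours are discarded, so by Lemma 4(c) no target is unassigned. No target is assigned twice.

Each $X^i$ is a nonnegative combination of cycles and hence a circulation. A circulation has the same inflow into a set and into its complement. It therefore suffices to consider sets $S\subseteq T$ that meet $T_i$.

Choose $v\in S\cap T_i$ that was assigned in the earliest iteration. Let $I$ be a tour through $v$ that was active at the start of that iteration. By Lemma 4(b), the cycle $I^i$ contains $d_i$ or a target added to $T_i$ in an earlier iteration. That vertex is outside $S$, so $I^i$ enters $S$.

Since $v$ was assigned, either one of these tours was selected or their total weight was at least $1/2$. In both cases Step 3 added at least 1 to $X^i(\delta^-(S))$. ◀

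## 4 Approximation Guarantee

▶ **Theorem 6.** *For the monotonic MDHATSP with the triangle inequality, a deterministic polynomial-time algorithm finds a solution of cost at most $21\alpha(132\alpha+21)\,Cost_{lp}$.*

We use the potential
$$\Phi=\sum_{i=1}^nc^i(X^i)+5\sum_{I\text{ active}}w_Ic(I)+20\sum_{J\text{ waiting}}w_Jc(J).$$
A takeover doubles the weight of a tour but lowers its coefficient from 20 to 5. This gain pays for scaling up the tour when it is not taken over.

▶ **Lemma 7.** *From any state at the start of an iteration, Steps 1–4 do not increase $\Phi$ in expectation.*

**Proof.** An active tour $I$ receives at most $2w_I+3w_I$ units of flow in expectation. By (4), this flow costs at most $5w_Ic(I)$. That is exactly the term removed from $\Phi$ when $I$ is discarded.

Now let $J$ be a waiting tour and write $\eta=\eta_J$. If $\eta\ge1/2$, then $J$ is taken over and its term falls from $20w_Jc(J)$ to $10w_Jc(J)$.

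Suppose $\eta<1/2$, and let $q$ be the probability that $J$ keeps waiting. Choose a target $v$ of $J$ with $a_v=\eta$. The tour $J$ is taken over whenever an active tour through $v$ is selected, so
$$q\le\prod_{I\ni v,\ I\text{ active}}\big(1-\min\{1,3w_I\}\big)\le e^{-3\eta}\le\frac{1-\eta}{1+\eta}.$$
The last inequality holds because $\ln\frac{1+\eta}{1-\eta}$ vanishes at 0 and has derivative $2/(1-\eta^2)<3$ on $[0,1/2]$.

The expected new term of $J$, divided by the old value of $w_Jc(J)$, is therefore
$$\frac{20q}{1-\eta}+10(1-q)=10+10q\,\frac{1+\eta}{1-\eta}\le20 .$$
Summing over all tours proves the lemma. ◀

**Proof of Theorem 6.** A tour $J$ keeps waiting exactly when $\eta_J<1/2$ and no active tour that shares a target with $J$ is selected. So the expectation of $\Phi$ after Step 4, conditioned on any partial selection, can be computed in polynomial time. By Lemma 7 and the method of conditional expectations, we can choose the selection deterministically so that Steps 1–4 do not increase $\Phi$.

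Starting a phase does not increase $\Phi$ either. All executions of Step 5 together multiply it by at most $(1+1/(25m))^m\le e^{1/25}<21/20$.

If the input cover costs $\Lambda$, then $\Phi=20\Lambda$ initially. At termination we thus have $\sum_ic^i(X^i)\le21\Lambda$. By Theorem 5 and Proposition 1(b), the output is feasible and
$$\text{total cost of the tours}\le21\alpha\Lambda. \tag{5}$$
Lemma 3 supplies a cover with $\Lambda\le(132\alpha+21)Cost_{lp}$. ◀

We now turn to arbitrary fleets. Call two vehicles *comparable* if one of them is at most as expensive as the other on every arc between targets. The *width* of a fleet is the largest number of pairwise incomparable vehicles. By Dilworth's theorem, a fleet of width $k$ splits into $k$ monotonic subfleets, and the split can be found in polynomial time.

▶ **Theorem 8.** *The MDHATSP with the triangle inequality has a deterministic $O(k)$-approximation algorithm for fleets of width $k$. For every fixed $k\ge4$, it is NP-hard to approximate within $k/2-1$ on fleets of width at most $k$, even when the costs are symmetric.*

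**Proof.** Compute the cover of Lemma 3. Give each target to a subfleet whose tours cover it with weight at least $1/k$. Shortcut the tours of each subfleet to its own targets and multiply their weights by $k$. This gives a fractional tour cover for each subfleet, and (5) bounds the total cost by $21\alpha k(\beta+1)Cost_{lp}$.

For $k\ge4$ and $\varepsilon>0$, vertex cover in $k$-uniform $k$-partite hypergraphs with a given partition is NP-hard to approximate within $k/2-1+1/(2k)-\varepsilon$ [10]. Take the hyperedges as targets and use $k$ vehicles. Vehicle $i$ moves on a star with center $d_i$ and one leaf for each vertex of part $i$, at distance half the weight of that vertex. Each hyperedge is located at the leaf of its vertex in part $i$.

The cheapest tour of vehicle $i$ through a set of targets costs exactly the total weight of their leaves. Solutions therefore correspond to vertex covers, with no increase in cost in either direction. ◀

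## 5 Finding a Tour with a Good Ratio

This section proves Lemma 2. We repeatedly move prize to a vertex whose LP value $y_v$ is at least twice as large, until a good walk can be read off from a laminar dual solution. Strongly connected laminar families, paths that visit each member once, and the two-layer graph below are adapted from [15, 16].

### 5.1 Laminar Dual Solutions

Let $G=(V,E)$ have root $r$ and costs $c$, and let $\mathrm{ent}(C,S)$ be the number of times a walk $C$ enters $S$. A *moat system* for $\pi$ consists of numbers $z_{S,v}\ge0$, for $v\in S\subseteq V\setminus\{r\}$, such that, with $z_S=\sum_vz_{S,v}$,
$$\sum_Sz_{S,v}=\pi_v\ \text{ for all } v,\qquad \sum_Sz_S\,\mathrm{ent}(C,S)\le c(C)\ \text{ for all closed walks }C.$$
The second condition holds exactly when there are potentials $p$ with $\sum_{S:e\in\delta^-(S)}z_S\le c_e+p_a-p_b$ for every arc $e=(a,b)$. We call $v$ an *owner* of $S$ if $z_{S,v}>0$.

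Every admissible pair satisfies $c(x)\ge\sum_Sz_S\,x(\delta^-(S))\ge\pi\cdot y$. If $c(x)=\pi\cdot y$, both inequalities are tight, and hence
$$x(\delta^-(S))=y_v\quad\text{for every owner $v$ of } S, \tag{6}$$
$$c(C)=\sum_Sz_S\,\mathrm{ent}(C,S)\quad\text{for every closed walk $C$ in the support of } x. \tag{7}$$
For (7), note that $x$ remains a circulation after a small multiple of $C$ is subtracted.

▶ **Lemma 9.** *If $\pi$ has a moat system, one can find in polynomial time a moat system for $\pi$ whose support $\mathcal L=\{S:z_S>0\}$ is laminar and has $G[S]$ strongly connected for all $S\in\mathcal L$.*

**Proof.** Choose a moat system that minimizes $\sum z_S|S|$ and, subject to that, $\sum z_S|S||V\setminus S|$. For a closed walk $C$, the function $\mathrm{ent}(C,\cdot)$ is half an undirected cut function, so it is submodular and posimodular.

Suppose $S,R\in\mathcal L$ intersect and neither contains the other. Let $v$ own $S$ and $u$ own $R$.

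- If $v\in R$, shift a small amount from $(S,v),(R,u)$ to $(S\cap R,v),(S\cup R,u)$. This preserves the first objective and lowers the second. The case $u\in S$ is symmetric.
- Otherwise, shift it to $(S\setminus R,v),(R\setminus S,u)$. This lowers the first objective.

Each shift yields a moat system, so $\mathcal L$ must be laminar.

Next let $v$ own $S$, and let $S'$ be the set of vertices that can reach $v$ in $G[S]$. Then $\delta^-(S')\subseteq\delta^-(S)$, so $z_{S,v}$ can be moved to $S'$. Minimality forces $S'=S$. The same argument with $\delta^+$ shows that $v$ reaches all of $S$.

To compute the system, put $\varphi_v(a)=\sum_{S\ni a}z_{S,v}$, so that $0=\varphi_v(r)\le\varphi_v(a)\le\varphi_v(v)=\pi_v$. For all $a,b$,
$$\sum_{S:\,b\in S,\ a\notin S}z_{S,v}\ \ge\ \max\{0,\varphi_v(b)-\varphi_v(a)\},$$
with equality if the sets owned by $v$ are the upper level sets of $\varphi_v$. The first objective equals $\sum_{v,a}\varphi_v(a)$, and the second is the sum of the left side over all $v,a,b$. We may therefore restrict attention to level sets. The minimization then consists of two linear programs of polynomial size in $\varphi$, $p$ and auxiliary variables for the maxima. ◀

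### 5.2 Paying for Repeated Visits

▶ **Lemma 10.** *Let $x$ connect $Q$ in a digraph with arc costs $f\ge0$ and vertex weights $\omega\ge0$. Suppose that every vertex $v$ with $\omega_v>0$ lies outside $Q$ and has $x(\delta^-(v))\le1$. Put $g_{(a,b)}=f_{(a,b)}+\omega_b$. In polynomial time one can find a closed walk $F$ through all of $Q$ with*
$$g(F)\le2\alpha f(x)+(2\alpha+2)\,\omega(F),$$
*where $\omega(F)$ counts each vertex of $F$ once.*

**Proof.** The case $|Q|=1$ is trivial. Otherwise fix a root in $Q$, and let $x^*$ minimize $g$ among the circulations $x^*\le x$ that connect $Q$. Write $B=f(x^*)\le f(x)$ and $\Omega=g(x^*)-B$.

LP duality gives multipliers $\mu\ge0$ for the upper bounds and a moat system for the costs $g+\mu$, with owners in $Q$ and $\sum z_S=(g+\mu)(x^*)$. By Lemma 9 we may take its support $\mathcal L^*$ to be laminar. By (6), $x^*(\delta^-(S))=1$ for all $S\in\mathcal L^*$. By (7), a closed walk in the support of $x^*$ that enters no member of $\mathcal L^*$ has $g$-cost zero.

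Decompose $x^*$ as in Proposition 1(a). For $S\in\mathcal L^*$, the $Q$-walks from outside $S$ to inside $S$ already use the whole inflow of $S$. So each of them enters $S$ exactly once, and no other walk of the decomposition enters $S$. In particular, the closed walks that avoid $Q$ have $g$-cost zero, and a walk that enters a member never leaves it.

Moreover, no $Q$-walk enters a member $S'$ and leaves a member $S$ on a later arc. Such an arc would go from $S\cap S'$ to $S'\setminus S$, so $S\subset S'$ by laminarity. The walk would then have entered $S$ and left it again. Thus every $Q$-walk consists of arcs that enter no member, then at most one arbitrary arc, and then arcs that leave no member.

Build a graph with two copies $v',v''$ of each $v\notin Q$, and put $v'=v''=v$ for $v\in Q$. For each arc $(a,b)$ in the support of $x^*$, include

- $(a',b'')$ always;
- $(a',b')$ if the arc enters no member of $\mathcal L^*$;
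- $(a'',b'')$ if the arc leaves no member of $\mathcal L^*$.

Give capacity 1 to each copy of a vertex of positive weight. The $Q$-walks lift to a feasible circulation with $f$-cost $B$ and weighted vertex throughput $\Omega$. By flow integrality, we can find an integral circulation whose corresponding values satisfy $\Omega_2-B_2\ge\Omega-B$.

Decompose it into cycles and drop those with no vertex of positive weight; the inequality is preserved. Every remaining cycle meets $Q$. Indeed, a cycle that avoids $Q$ stays in one layer, so it crosses no member of $\mathcal L^*$ and has $g$-cost zero.

Proposition 1(b) gives a closed walk through $Q$ of $g$-cost at most $\alpha(B+\Omega)$. Splice in the projections of the remaining cycles to obtain $F$. The capacities give $\Omega_2\le2\omega(F)$, so $\Omega+B_2\le B+2\omega(F)$. Hence
$$g(F)\le\alpha(B+\Omega)+B_2+\Omega_2\le2\alpha B+(2\alpha+2)\,\omega(F).\qquad ◀$$

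### 5.3 Proof of Lemma 2

We use induction on the number of vertices with positive prize. By solving an LP, we may assume that $(x,y)$ minimizes $c(x)/(\pi\cdot y)$ over all admissible pairs. Replace $G$ by the strongly connected component of the support of $x$ that contains $r$. Vertices outside it have $y_v=0$, so the restricted pair is still optimal.

If $c(x)=0$, any closed walk through $r$ and a vertex of positive prize suffices. Otherwise scale $\pi$ so that $c(x)=\pi\cdot y$. We must find a closed walk $W$ through $r$ with $\pi(W)>0$ and $c(W)\le\beta\pi(W)$.

**Transfers.** A *transfer* consists of a vertex $u$ with $\pi_u,y_u>0$, a closed walk $C$ through $u$, and a set $Z$ of non-root vertices on $C$ such that
$$\pi(Z)>0,\qquad c(C)\le\tfrac{\beta}{2}\pi(Z),\qquad y_v\le y_u/2\ \text{ for all }v\in Z.$$

Given a transfer, define $\pi'$ by setting the prizes on $Z$ to zero and adding $\pi(Z)/2$ to the prize of $u$. Then $\pi'\cdot y\ge\pi\cdot y=c(x)$, and fewer vertices have positive prize. By induction we find a closed walk $W'$ through $r$ with $\pi'(W')>0$ and $c(W')\le\beta\pi'(W')$.

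If $u\notin W'$, then $\pi(W')\ge\pi'(W')$ and we return $W'$. Otherwise splice $C$ into $W'$. The resulting walk $W$ satisfies
$$\pi(W)\ge\pi'(W')+\tfrac12\pi(Z),\qquad c(W)\le\beta\pi'(W')+\tfrac\beta2\pi(Z)\le\beta\pi(W).$$
It therefore suffices to find either a transfer or the required walk.

**The laminar family.** Since the optimal ratio is 1, LP duality shows that $\pi$ has a moat system. Choose one as in Lemma 9, with support $\mathcal L$. Put $\ell_e=\sum_{S:e\in\delta^-(S)}z_S$. By (7), $c$ and $\ell$ agree on closed walks.

For $S\in\mathcal L$, fix an owner $u_S$ and put $h(S)=x(\delta^-(S))>0$. By (1) and (6), $h(S)=y_{u_S}=\max_{v\in S}y_v$, so $h$ is monotone under inclusion. Define
$$Q(S)=\{v\in S:y_v>h(S)/2\},\qquad H(S)=\{R\in\mathcal L:R\subseteq S,\ h(R)>h(S)/2\},\qquad t(S)=\sum_{R\in H(S)}z_R.$$
All owners of sets in $H(S)$ lie in $Q(S)$, so $\pi(Q(S))\ge t(S)>0$.

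Let $M(S)$ consist of the maximal sets among those $R\in\mathcal L$ with $R\subset S$ and $h(R)\le h(S)/2$. For a path $P$ in $G[S]$, let $\ell_S(P)$ be $\ell(P)$ plus the sum of $z_R$ over the sets $R\subseteq S$ that contain its first vertex.

We process the members of $\mathcal L$ in order of increasing size. For each $S$ we either find a transfer or construct both of the following:

- **(A)** for all $a,b\in S$, an $a$–$b$ path $P_S(a,b)$ in $G[S]$ with $\ell_S(P_S(a,b))\le2t(S)$;
- **(B)** a closed walk $W_S$ in $G[S]$ through all of $Q(S)$ with cost at most $(22\alpha+2)t(S)$.

A closed walk that meets a processed set $R$ can be *extended at $R$*: go to $u_R$ by a path from (A), follow $W_R$, and return by another such path. This visits all of $Q(R)$ at an extra cost of at most $(22\alpha+6)t(R)$.

Now suppose that a closed walk $C$ through $u_S$ meets some members of $M(S)$ whose $t$-values sum to $\tau$, and that
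$$c(C)\le20\alpha\,t(S)+(4\alpha+4)\tau. \tag{8}$$
If $\tau\ge t(S)/2$, extend $C$ at each of these members $R$, and let $Z$ be the union of their sets $Q(R)$. Then $\pi(Z)\ge\tau$, every $v\in Z$ has $y_v\le y_{u_S}/2$, and the extended walk costs at most
$$(40\alpha+4\alpha+4+22\alpha+6)\,\tau=\tfrac\beta2\,\tau .$$
So whenever (8) holds, we either obtain a transfer or know that $\tau<t(S)/2$.

**Constructing (A).** Take any $a$–$b$ path in $G[S]$. Go through the members $R\subset S$ from larger to smaller, and replace the part between the first and last vertex in $R$ by a path in $G[R]$. The result meets each member of $\mathcal L$ in at most one contiguous piece.

Replace its piece in each $R\in M(S)$ by the path $P_R$ with the same ends, and call the result $P_S(a,b)$. If $\tau_{ab}$ is the sum of $t(R)$ over these sets, then
$$\ell_S(P_S(a,b))\le t(S)+2\tau_{ab}.$$

Concatenate $P_S(u_S,a)$, $P_S(a,b)$ and $P_S(b,u_S)$. Let $\tau\ge\tau_{ab}$ be the sum of $t(R)$ over the members of $M(S)$ that this closed walk meets. Its cost is at most $3t(S)+6\tau$, so (8) holds. Unless we obtain a transfer, $\tau_{ab}<t(S)/2$, and (A) follows.

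**Constructing (B).** Form an auxiliary digraph by merging $V\setminus S$ into $u_S$, contracting each $R\in M(S)$, and deleting loops. The vertex representing $R$ gets weight $2t(R)$, and all other vertices get weight zero. An arc that entered or left $S$ in $G$ gets cost $f_e=2t(S)$. Every other arc gets cost $f_e=\sum_{R\in H(S):\,e\in\delta^-(R)}z_R$.

By (1), the circulation $\bar x=2x/h(S)$ connects $Q(S)$ in this digraph. Its throughput at the vertex representing $R$ is $2h(R)/h(S)\le1$. The arcs that entered or left $S$ carry four units in total, so
$$f(\bar x)\le8t(S)+\sum_{R\in H(S)}z_R\,\frac{2h(R)}{h(S)}\le10\,t(S).$$
Lemma 10 gives a closed walk $F$ through $Q(S)$ with $g(F)\le20\alpha t(S)+(4\alpha+4)\tau$. Here $\tau$ is the sum of $t(R)$ over the sets $R\in M(S)$ whose vertices lie on $F$.

Expand $F$ to a closed walk $W_S$ in $G[S]$ as follows.

- Replace an arc that entered $S$ at $b$ by $P_S(u_S,b)$.
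- Replace an arc that left $S$ at $a$ by $P_S(a,u_S)$.
- Replace each visit to a contracted set $R$ by the appropriate path $P_R$.

The first two replacements have $\ell$-length at most $f_e=2t(S)$. For an arc inside $S$, the cost $f_e$ pays for entering sets of $H(S)$. On each visit to $R$, the weight $2t(R)\ge\ell_R(P_R)$ pays for entering the sets contained in $R$. Hence $c(W_S)=\ell(W_S)\le g(F)$, and (8) holds. Unless we obtain a transfer, $\tau<t(S)/2$, and (B) follows.

**Reaching the root.** Suppose all of $\mathcal L$ is processed without finding a transfer. Choose a vertex $v$ in some member of $\mathcal L$. As in (A), take an $r$–$v$ path and a $v$–$r$ path that each meet every maximal member $R$ in at most one piece, and replace these pieces by paths $P_R$.

Let $\tau>0$ be the sum of $t(R)$ over the maximal members met. The two paths form a closed walk of cost at most $4\tau$. Extending it at these members gives a closed walk through $r$ with prize at least $\tau$ and cost at most $(22\alpha+10)\tau\le\beta\tau$, as required.

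Finally, there are at most $|V|$ transfers, and all paths and walks built above have polynomial length. The prize update is homogeneous, so it can be applied to the unscaled prizes, which keeps their bit length polynomial. The procedure therefore runs in polynomial time. ◀

## References

1. J. Bae and W. Chung. A heuristic for a heterogeneous automated guided vehicle routing problem. *International Journal of Precision Engineering and Manufacturing*, 18(6), 2017.
2. J. Bae and S. Rathinam. A primal-dual approximation algorithm for a two depot heterogeneous traveling salesman problem. *Optimization Letters*, 10. doi:10.1007/s11590-015-0924-1.
3. M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. In *SODA*, pages 1166–1177, 2025.
4. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.
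5. M. Christalla and V. Traub. Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188, 2026.
6. Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
7. T. Erlebach, K. Luo, and W. Zhang. Minimizing total travel time for collaborative package delivery with heterogeneous drones. arXiv:2602.19535, 2026.
8. A. Frank. On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 1989.
9. Z. Friggstad. Multiple traveling salesmen in asymmetric metrics. In *APPROX*, pages 173–188, 2013.
10. V. Guruswami, S. Sachdeva, and R. Saket. Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. *SIAM Journal on Discrete Mathematics*, 29(1), 2015.
11. B. Jackson. Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12(3), 1988.
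12. V. Nagarajan and R. Ravi. The directed orienteering problem. *Algorithmica*, 60(4), 2011.
13. A. Patil, J. Bae, and M. Park. An algorithm for task allocation and planning for a heterogeneous multi-robot system to minimize the last task completion time. *Sensors*, 22, 2022.
14. S. Rathinam, R. Ravi, J. Bae, and K. Sundar. Primal-dual 2-approximation algorithm for the monotonic multiple depot heterogeneous traveling salesman problem. In *SWAT*, LIPIcs 162, pages 33:1–33:13, 2020.
15. O. Svensson, J. Tarnawski, and L. A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), 2020.
16. V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51(1), 2022.
17. J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.
18. S. Yadlapalli, S. Rathinam, and S. Darbha. 3-approximation algorithm for a two depot, heterogeneous traveling salesman problem. *Optimization Letters*, 2010.
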